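# How Much Stream Order Is Needed to Decide Whether to Adapt?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recentering a classifier on an unlabeled batch removes a shift but adds estimation noise. For independent balanced Gaussian data, Jhawar and Wang (2026) proved that recentering wins beyond a critical shift of order $n^{-1/2}$. We extend this boundary to arbitrary label streams and compute its next-order term. We then determine how well an unlabeled selector can tell which side of the boundary it is on. Suppose labels form a Markov chain with unknown mean run length at most $T$, and the selector sees an unordered bag of length-$w$ windows. We find the minimax oracle regret up to constants, uniformly in $n$, $T\le n$ and $w$. Order-blind evidence gives regret $\Theta(T/n)$, the same order as using no evidence. The ordered stream gives $\Theta(\sqrt T/n+(T/n)^{3/2})$. Windows slightly longer than $(\sigma^2/\mu^2)\log T$ already attain the ordered rate, where $\mu/\sigma$ is the signal-to-noise ratio. The constant in this window length is sharp when $T=n^\beta$ with $1/2\le\beta<1$, and we find the sharp constant for every smaller $\beta$ as well.

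## 1 Introduction

Test-time adaptation (TTA) can repair a model after a distribution shift. It can also damage the model, particularly when consecutive test points tend to share a class (Gong et al., 2022). A deployed system must therefore decide whether to adapt, and it must do so without labels.

Jhawar and Wang (2026) treat this decision as an information problem. Their main theorem compares the frozen classifier, KEEP, with mean recentering, RECENTER. For independent balanced labels and classes $\mathcal N(\pm\mu,\sigma^2)$, the two risks cross at a unique shift

$$\delta_c(n)=\sqrt{(\mu^2+\sigma^2)/n}+O(n^{-3/2}).$$

They also show that order-blind evidence fails whenever reordering changes the best action, and they observe such reversals on benchmarks. Their boundary theorem, however, does not cover correlated streams. It also does not give the cost of locating the boundary from data. This leaves a quantitative question:

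> *Where is the boundary on a dependent stream, and how much of the stream's order must the evidence retain to find the better action?*

We answer both parts in the same Gaussian model.

- **A boundary for every label stream.** We give an expansion of the critical shift that is uniform over all label laws and batch sizes. It recovers the earlier theorem and identifies its $n^{-3/2}$ term (Theorem 1).
- **The minimax regret of selection.** For Markov labels we prove matching upper and lower bounds for every window length, with no logarithmic gap. This is the main result (Theorem 2).
- **A sharp window threshold.** We find the exact leading constant of the shortest window that preserves the regret exponent of the ordered stream (Theorem 3).

For example, take $T=\sqrt n$. Order-blind evidence, and windows of any fixed length, give regret of order $n^{-1/2}$. Logarithmic windows give $n^{-3/4}$, which the complete ordered stream cannot improve.

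## 2 Problem Setup

We measure all lengths in units of $\sigma$, so $\sigma=1$. For general $\sigma$, replace $\mu,\delta$ by $\mu/\sigma,\delta/\sigma$. The source parameter $\mu>0$ is known. Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\mu$.

**Actions.** The adaptation batch is

$$X_i=\delta+\mu Y_i+\nu_i,\qquad i=1,\dots,n,$$

where $Y_i\in\{\pm1\}$ and the $\nu_i$ are i.i.d. $\mathcal N(0,1)$, independent of the labels. KEEP thresholds at $0$, and RECENTER thresholds at $\bar X_n$. Risk is the error probability on an independent balanced target point. Put

$$G(t)=\tfrac12[\Phi(-\mu-t)+\Phi(t-\mu)]-\Phi(-\mu),\qquad E_n=\bar X_n-\delta .$$

The two risks exceed the Bayes risk $\Phi(-\mu)$ by $G(\delta)$ and by $r=\mathbb E\,G(E_n)$, respectively.

**Worlds.** In the Markov world $\theta=(\delta,p)$, the label $Y_0$ is uniform, and each label differs from its predecessor independently with probability $p$. We call such a change a *flip*, and write $r=r(p)$. For $2\le T\le n$, the deployment family is

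$$\Theta_T=\{(\delta,p):\delta\in\mathbb R,\ 1/T\le p\le1/2\}.$$

The family $\Theta_2$ is the model of Jhawar and Wang.

**Evidence.** Let $w$ divide $n$, and cut the batch into $m=n/w$ consecutive windows. The selector sees the multiset $Z^{(w)}$ of these vectors, which we call the *bag*. Order is kept inside each window and lost between windows. Thus $Z^{(1)}$ is the richest order-blind evidence, and $Z^{(n)}$ is the ordered stream. Let $Q^w_\theta$ be the law of the bag.

**Regret.** We use the oracle regret of Jhawar and Wang. With $R_\theta(a)$ the risk of action $a$, its minimax value is

$$\mathcal R(n,T,w)=\inf_s\sup_{\theta\in\Theta_T}\mathbb E_\theta\Big[R_\theta\big(s(Z^{(w)})\big)-\min_aR_\theta(a)\Big].$$

The infimum is over all selectors, including randomized ones. A wrong choice costs $|G(\delta)-r(p)|$.

**Definition 1 (Visibility of a flip).** For $0\le k<w$, let $y^k\in\{\pm1\}^w$ have its first $k$ entries equal to $+1$ and the rest equal to $-1$. Let $q_k$ be the density of $\frac12\mathcal N(\mu y^k,I)+\frac12\mathcal N(-\mu y^k,I)$. Set

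$$f=q_0,\qquad q=\frac1w\sum_{k=0}^{w-1}q_k,\qquad \varepsilon=\frac wT,\qquad \psi=\min\Big\{1,\frac{\varepsilon q}{f}\Big\}.$$

The visibility is $A=A(w,T)=\int\psi\,q$ for $w\ge2$, and $A(1,T)=0$.

Here $f$ describes a centered window with no flip, and $q$ describes one with a single flip. When $p=1/T$ and $\varepsilon$ is small, $\varepsilon$ is about the prior odds of a flip. So $A$ measures how much posterior belief a true flip earns from its own window.

## 3 Where Is the Boundary, and Which Evidence Can Find It?

### 3.1 Every label stream has a critical shift

**Theorem 1 (Boundary for arbitrary streams).** *Let $n\ge1$, let $Y_{1:n}$ have any law, and put $M_j=\mathbb E E_n^j$.*

*(a) There is a unique $\delta_c>0$ such that KEEP wins for $|\delta|<\delta_c$ and RECENTER wins for $|\delta|>\delta_c$. Uniformly in $n$ and in the label law, $\delta_c^2\asymp M_2$ and*

$$\delta_c^2=M_2+\frac{\mu^2-3}{12}\,(M_4-M_2^2)+O(M_6).$$

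*(b) For independent balanced labels,*

$$\delta_c=\sqrt{\frac{1+\mu^2}{n}}\Big(1+\frac{(\mu^2-3)(1+\mu^2)}{12n}\Big)+O(n^{-5/2}).$$

*(c) The inequality $\delta_c^2<M_2$ holds for all $n$ and all label laws if and only if $\mu^2\le3$.*

*(d) For Markov labels with $1/n\le p\le1/2$, we have $\delta_c\asymp(np)^{-1/2}$ and*

$$\delta_c^2=\frac{1+\mu^2(1-p)/p}{n}+O\big((np)^{-2}\big).$$

**Simple meaning.** The shift must exceed roughly the root mean square error of the batch mean. Long class runs increase this error, so a selector must learn about both $\delta$ and $p$. The proof is in Appendix A.1.

### 3.2 Streams with different run lengths can produce similar bags

**Proposition 1 (Indistinguishable bags).** *Suppose $T\le n$, $\varepsilon\le1/16$ and $A\le1/2$. Let $p=1/T$ and $p'=(1+u)p$ with $0<u\le1$. For every $\delta$,*

$$\operatorname{TV}\big(Q^w_{(\delta,p)},Q^w_{(\delta,p')}\big)\lesssim u\sqrt{nA/T}+u+\sqrt A+\sqrt\varepsilon+\sqrt{T/n}.$$

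**Simple meaning.** The stream contains about $n/T$ flips, but the bag effectively reveals only a fraction $A$ of them. The bound accounts for everything in the bag, including its class imbalance and the dependence between windows. The proof is in Appendix A.3.

### 3.3 The minimax regret for every window length

**Theorem 2 (Minimax regret of KEEP/RECENTER selection).** *For all $2\le T\le n$ and all $w$ dividing $n$,*

$$\mathcal R(n,T,w)\asymp\frac{\sqrt T}{n}+\frac Tn\,\eta,\qquad \eta=\min\Big\{1,\sqrt{\frac{T}{nA(w,T)}}\Big\},$$

*where $\eta=1$ if $w=1$.*

**Simple meaning.** The first term is the price of not knowing the shift, and no amount of order information removes it. The second is the price of not knowing where the boundary lies. The factor $\eta$ is the relative accuracy available from $nA/T$ visible flips. Appendix A.4 proves the lower bound, and Appendix A.5 constructs a selector that attains it.

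**Corollary 1 (Explicit rates).** *Fix $a>0$. The following rates hold. Constants may also depend on $w$ in the second row and on $a$ in the third.*

| Evidence | Order of minimax regret |
|---|---|
| Order-blind, $w=1$ | $T/n$ |
| Fixed $w\ge2$ | $\sqrt T/n+\min\{T/n,\ T^2/n^{3/2}\}$ |
| $w\ge\max\{2,(1+a)\mu^{-2}\log T\}$ | $\sqrt T/n+(T/n)^{3/2}$ |
| Ordered stream, $w=n$ | $\sqrt T/n+(T/n)^{3/2}$ |

*In particular, the minimax regret in the independent model $T=2$ is $\Theta(1/n)$.*

**Remark (An identifiable action can still be hard to select).** The law of $Z^{(1)}$ determines $\delta$ and $p$ through the mean and variance of $\bar X_n$. The oracle action is therefore identifiable from order-blind evidence in the sense of Jhawar and Wang, and their exact invariance obstruction does not apply to $\Theta_T$. Nevertheless, always choosing RECENTER has regret $O(T/n)$. The best order-blind selector improves on this evidence-free rule by at most a constant factor in the worst case.

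### 3.4 The required window length has a sharp threshold

Define

$$\kappa(\gamma)=\begin{cases}1-\frac32\gamma,&0\le\gamma\le\frac12,\\[2pt] \frac{(1-\gamma)^2}{2\gamma},&\frac12\le\gamma\le1,\\[2pt] 0,&\gamma\ge1.\end{cases}$$

**Theorem 3 (Window threshold).** *Let $n\to\infty$ with $T=n^{\beta+o(1)}$, where $0<\beta<1$. Let $w\ge2$ divide $n$, with $\mu^2w/\log T\to\gamma\in[0,\infty)$. Then $A=T^{-\kappa(\gamma)+o(1)}$ and*

$$\frac{\log\big(n\,\mathcal R(n,T,w)\big)}{\log n}\to\max\Big\{\frac\beta2,\ \min\Big\{\beta,\ \frac{\beta(3+\kappa(\gamma))-1}{2}\Big\}\Big\}.$$

*This limit equals that of the ordered stream if and only if $\gamma\ge\gamma^*(\beta)$, where*

$$\gamma^*(\beta)=\begin{cases}0,&\beta\le\frac13,\\[2pt] 2-\frac{2}{3\beta},&\frac13\le\beta\le\frac49,\\[2pt] \frac{1-\beta-\sqrt{1-2\beta}}{\beta},&\frac49\le\beta\le\frac12,\\[2pt] 1,&\beta\ge\frac12.\end{cases}$$

**Simple meaning.** A window need not span a class run. It only needs to make a flip stand out from noise. Adjacent pairs suffice up to $T=n^{1/3}$. For $\beta>1/3$, shortening the window by a fixed fraction below $\gamma^*\mu^{-2}\log T$ increases the regret by a power of $n$. Corollary 1 and Theorem 3 are proved in Appendix A.6.

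## 4 Related Work and Positioning

**Deciding whether to adapt.** Jhawar and Wang (2026) is the closest work. The two actions, the regret criterion, and the monotonicity and Taylor arguments behind Theorem 1 come from that paper. Our main additions are Proposition 1 and Theorems 2 and 3. Ariq et al. (2026) give certificates for adaptation relative to a baseline. Zhang et al. (2026) select interventions using queried target labels, which our selector never receives.

**Correlated test streams.** Gong et al. (2022) and Kim et al. (2026) design TTA methods for temporally structured data. Zhou et al. (2026) show that correlation reduces the effective batch size in bounds on recovery time. Theorem 1(d) has a similar interpretation. These works do not determine the regret of selection from a restricted evidence channel.

**Gaussian hidden Markov models.** Zhang and Weinberger (2022) and Karagulyan and Ndaoud (2024) study mean estimation with Markov labels. Our preliminary estimate of $p$ from adjacent pairs is a variant of one in the former paper. Kaddouri and Ndaoud (2026) study label recovery under slow mixing. They find logarithmic memory horizons and estimate the flip probability within a constant factor. All three papers observe the ordered sequence. Our analysis measures what is lost when windows are shuffled.

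**Sparse and permutation mixtures.** The two nonzero branches of $\kappa$ arise from the same likelihood truncation as the detection boundary of Ingster (1997) and Donoho and Jin (2004). Cai, Jin and Low (2007) study the corresponding proportion estimation problem. Han and Niles-Weed (2024) compare shuffled independent observations with i.i.d. mixtures. Our windows are strongly dependent through their signs, and handling this dependence is the main work in Proposition 1.

**Statistical decisions near a boundary.** Minimax regret for binary choices is classical (Manski, 2004; Hirano and Porter, 2009). Hait (2026) studies whether a parameter can be placed on the correct side of a known shrinking threshold. The first term of Theorem 2 comes from this standard type of two-point argument. The second appears because our threshold is itself unknown.

## 5 Discussion and Limitations

In this model, order helps the selector by revealing how noisy adaptation will be. The shift itself can be estimated at the optimal rate without order. Logarithmic windows retain all the remaining information that affects the regret rate.

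Theorem 1 allows any label law, but Theorems 2 and 3 assume a symmetric two-state chain and Gaussian noise. The selector knows $\mu$, $\sigma$ and the bound $T$. We do not determine the leading constant of the regret, and our constants are not uniform as $\mu/\sigma$ tends to zero or infinity.

As in the source paper, the risk of an action is averaged over adaptation batches. Regret thus measures the cost of committing to an action for a deployment. The risk of selecting and adapting on one shared batch is a different criterion. We make no empirical claims about deep TTA methods.

## A Appendix

### A.1 Proof of Theorem 1

**Idea.** The crossing equation depends on the stream only through the law of $E_n$. We invert it in the variable $\delta_c^2$, with error bounds that do not depend on this law.

**Step 1: locate the crossing.** The function $G$ is even and bounded. With $\varphi=\Phi'$,

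$$G'(t)=\varphi(\mu)e^{-t^2/2}\sinh(\mu t).\tag{1}$$

Hence $G$ increases strictly in $|t|$, and $G(t)\asymp\min\{t^2,1\}$. We have $|E_n|\le\mu+|\zeta|$, where $\zeta=\sqrt n\,\bar\nu_n$ is standard normal. Therefore

$$0<r\le\mathbb EG(\mu+|\zeta|)<G(\infty).$$

So $G(\delta_c)=r$ has a unique positive solution, and $\delta_c\lesssim1$.

Given the labels, $E_n\sim\mathcal N(a,1/n)$ with $|a|\le\mu$. It satisfies $E_n^2\ge a^2+1/n$ with conditional probability at least $\Phi(-1)$. Thus $\mathbb E\min\{E_n^2,1\}\asymp M_2$, which gives $\delta_c^2\asymp r\asymp M_2$.

**Step 2: expand.** Let $J(x)=G(\sqrt x)$, $c_2=\mu\varphi(\mu)/2$ and $b=(\mu^2-3)/12$. By (1) and boundedness of $J$, for all $x\ge0$,

$$J(x)=c_2x+O(x^2),\qquad J(x)=c_2(x+bx^2)+O(x^3).$$

Apply these to $J(\delta_c^2)=\mathbb EJ(E_n^2)$. The first gives $\delta_c^2=M_2+O(M_4)$, and hence $\delta_c^4=M_2^2+O(M_2M_4)$. The second gives

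$$\delta_c^2+b\delta_c^4=M_2+bM_4+O(M_6+M_2^3).$$

Both $M_2^3$ and $M_2M_4$ are at most $M_6$, which proves (a). For independent balanced labels, $M_2=(1+\mu^2)/n$, $M_4=3M_2^2+O(n^{-3})$ and $M_6=O(n^{-3})$. Taking a square root proves (b).

**Step 3: determine the sign of the correction.** For $t>0$, the inequality $\coth z-1/z<z/3$ gives

$$\frac{d}{dt}\log J'(t^2)=-t+\mu\Big(\coth(\mu t)-\frac1{\mu t}\Big)<\Big(\frac{\mu^2}3-1\Big)t .$$

If $\mu^2\le3$, then $J$ is strictly concave, and Jensen's inequality gives $\delta_c^2<M_2$. If $\mu^2>3$, part (b) gives the reverse inequality for large $n$. This proves (c).

**Step 4: compute Markov moments.** A stationary symmetric $\pm1$ chain with one-step correlation $\rho<1$ has lag-$j$ correlation $\rho^{|j|}$. The sum of $L$ consecutive states therefore has second moment

$$\sum_{|j|<L}(L-|j|)\rho^{|j|}=L\,\frac{1+\rho}{1-\rho}-\frac{2\rho(1-\rho^L)}{(1-\rho)^2}.\tag{2}$$

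With $\rho=1-2p$, this gives $M_2=[1+\mu^2(1-p)/p]/n+O((np)^{-2})$. It also gives $M_2\asymp1/(np)$. For the lower bound, keep the terms with $|j|\le1/(4p)$, for which $\rho^{|j|}\ge1/2$.

For $i\le j\le k\le l$, we have $\mathbb EY_iY_jY_kY_l=\rho^{(j-i)+(l-k)}$. Hence $\mathbb E(\sum_iY_i)^4\le24n^2/(1-\rho)^2$, and $M_4\lesssim(np)^{-2}$. Step 2 now proves (d). We also record

$$r(p)\asymp\frac1{np},\qquad r(p)=\frac{c_2}{n}\Big(1-\mu^2+\frac{\mu^2}{p}\Big)+O\big((np)^{-2}\big).\tag{3}$$

This completes the proof. $\square$

### A.2 Facts about windows

**Windows are independent up to sign.** Let $S_j$ be the label just before window $j$. Let $e_j\in\{0,1\}^w$ record the window's flips, including a possible flip at its first point, and let $|e_j|$ count them. Write the window as

$$X^{(j)}=\delta\mathbf 1+S_jW_j .$$

By symmetry of the noise, the pairs $(e_j,W_j)$ are i.i.d. and independent of $S_1$. The signs obey $S_{j+1}=(-1)^{|e_j|}S_j$. Given $e_j=0$, the symmetrized law of $W_j$ is $f$. Given $|e_j|=1$, it is $q$.

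The functions $f,q,\psi$ are even, and

$$\psi=\min\Big\{1,\frac1T\sum_k\Lambda_k\Big\},\qquad \Lambda_k(x)=\frac{q_k(x)}{f(x)}=\frac{\cosh(\mu\,y^k\!\cdot x)}{\cosh(\mu\,\mathbf 1\cdot x)}.\tag{4}$$

**Lemma 1.** *Let $w\ge2$.*

*(a) $A\ge\frac1{24}\min\{1,e^{\mu^2w/2}/T\}$. In particular, $A\ge1/24$ whenever $w\ge w_0:=\max\{2,\lceil2\mu^{-2}\log T\rceil\}$.*

*(b) There is $c_0=c_0(\mu)>0$ such that, if $\varepsilon\le1/2$, then $\int\psi f\le\varepsilon\le A/(1+c_0)$.*

*Proof.* (a) Under $\mathcal N(\mu y^k,I)$, the sums $U=\sum_{i\le k}x_i$ and $V=-\sum_{i>k}x_i$ are independent. Their laws are $\mathcal N(k\mu,k)$ and $\mathcal N((w-k)\mu,w-k)$. Since $\Lambda_k=\cosh(\mu(U+V))/\cosh(\mu(U-V))$,

$$\Lambda_k\ge\tfrac12e^{2\mu\min\{U,V\}}\quad\text{when }U,V\ge0.\tag{5}$$

At least $w/3$ indices $k$ lie in $[w/4,3w/4]$. For each of them, both sums exceed their means with probability $1/4$. On that event, $\psi\ge\frac12\min\{1,e^{\mu^2w/2}/T\}$.

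(b) The first inequality follows from $\psi f\le\varepsilon q$. For $x\ge0$,

$$x\min\{x,1/\varepsilon\}\ge2x-1+(1-x)_+^2 .$$

Put $x=q/f$ and integrate against $f$. Jensen's inequality gives $A/\varepsilon\ge1+\operatorname{TV}(q,f)^2$. For every $k\ge1$, the probability of $\{x_1x_w<0\}$ under $q_k$ exceeds its probability under $f$ by $(1-2\Phi(-\mu))^2$. So $\operatorname{TV}(q,f)$ is at least half this number. $\square$

### A.3 Proof of Proposition 1

**Idea.** Windows without flips form an i.i.d. mixture with one random weight, and this weight says little about $p$. Windows with conspicuous flips can be coupled between the two worlds. The surplus of inconspicuous flips can then be hidden in the mixture.

Take $\delta=0$. Write $\lambda=n/T=m\varepsilon\ge1$, and let $t\in[p,p']$ denote the flip probability, so that $wt\le1/8$. Call window $j$ *quiet* if $e_j=0$ and *active* otherwise. The number $K$ of active windows is binomial, with $\mathbb E_tK\asymp\lambda$ and $\mathbb E_pK\le\mathbb E_tK\le(1+u)\mathbb E_pK$.

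We use a standard consequence of Cauchy–Schwarz. Along a smooth path of laws with Fisher information $I(z)$, the endpoints are within total variation $\frac12\int\sqrt{I(z)}\,dz$.

**Step 1: replace the quiet windows by a common mixture.** Condition on $S_1$ and on the ordered list of active pairs $(e_j,W_j)$, but not on their positions. The positions form a uniform $K$-subset of $\{1,\dots,m\}$. Thus the sizes of the $K+1$ quiet gaps are uniform over all nonnegative integer vectors with sum $m-K$. This is the multinomial law with Dirichlet$(1,\dots,1)$ weights.

The signs $s_0,\dots,s_K$ of the gaps are fixed by the conditioning. Let $\ell_\pm$ count the gaps of each sign. Summing the Dirichlet weights by sign shows that the quiet windows, as a multiset, are $m-K$ conditionally independent draws from

$$f_B=B\,\mathcal N(\mu\mathbf 1,I)+(1-B)\,\mathcal N(-\mu\mathbf 1,I),\qquad B\sim\operatorname{Beta}(\ell_+,\ell_-).$$

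If one count is zero, $B$ is the corresponding constant $0$ or $1$.

For $L,L'\ge1$ and $x\in[0,1]$, we claim

$$\operatorname{TV}\big(\operatorname{Beta}(Lx,L(1-x)),\operatorname{Beta}(L'/2,L'/2)\big)\lesssim\sqrt L\,|x-\tfrac12|+|L/L'-1|.\tag{6}$$

This is trivial unless $x\in[1/4,3/4]$. The bounds $1/z\le(\log\Gamma)''(z)\le1/z+1/z^2$ show that the Fisher form of $\operatorname{Beta}(a,b)$, at $a=Lx$ and $b=L(1-x)$, is at most

$$\frac{L\,dx^2}{x(1-x)}+\frac{da^2}{a^2}+\frac{db^2}{b^2}.$$

Moving $x$ to $1/2$ costs $O(\sqrt L\,|x-\frac12|)$. Then moving $L$ to $L'$ costs at most $\min\{1,|\log(L/L')|\}\le2|L/L'-1|$. This proves (6).

Put $\bar K=1+\mathbb E_pK$. In both worlds, replace $B$ by a variable $B^\circ\sim\operatorname{Beta}(\bar K/2,\bar K/2)$ independent of $S_1$ and the active list. Given $K$, the gap signs form a stationary symmetric chain. It keeps its sign with probability $\mathbb P(|e|\text{ even}\mid e\ne0)\le wt$. Formula (2) therefore gives

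$$\mathbb E\Big[\Big(\sum_is_i\Big)^2\,\Big|\,K\Big]\le4\varepsilon(K+1)+1 .$$

Also, $\mathbb E(K+1)^{-1}\le1/\mathbb EK$ for a binomial variable. By (6), the replacement changes each bag law in total variation by at most a constant times

$$\mathbb E\frac{|\sum_is_i|}{\sqrt{K+1}}+\frac{\mathbb E|K+1-\bar K|}{\bar K}\lesssim\sqrt\varepsilon+\lambda^{-1/2}+u.\tag{7}$$

We work with the modified worlds from now on. Since $\operatorname{Var}B^\circ\lesssim1/\lambda$, in each world the event

$$\mathcal E=\{K\le m/2,\ 1/4\le B^\circ\le3/4\}$$

fails with probability $O(\varepsilon+1/\lambda)$.

**Step 2: finish the case $w=1$.** The bag is generated from the number of positive labels by a kernel that does not depend on $t$. Active labels alternate, so this number is $K_++\operatorname{Bin}(n-K,B^\circ)$, where $|K_+-K/2|\le1/2$.

A binomial variable with variance $s^2$ is within total variation $C/s$ of the normal variable with the same mean and variance, rounded to the nearest integer. Here $C$ is universal (Chen, Goldstein and Shao, 2011, Theorem 7.1). Apply this conditionally on $(K,K_+,B^\circ)$, and then compare the two normal laws. On $\mathcal E$, the count is within

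$$O\Big(\frac{1+K|B^\circ-\frac12|}{\sqrt n}+\frac Kn\Big)$$

of the rounded $\mathcal N(nB^\circ,nB^\circ(1-B^\circ))$ law. The expectation of this bound is $O(T^{-1/2})=O(\sqrt\varepsilon)$. The comparison law is common to both worlds, so (7) finishes this case.

**Step 3: couple the visible windows when $w\ge2$.** Call an active window *hidden* if $|e_j|=1$ and $\varepsilon q(W_j)\le f(W_j)$. Call every other active window *visible*. Put

$$\alpha=\int_{\{\varepsilon q>f\}}q\le A .$$

Lemma 1(b) gives $\varepsilon\le A$. A window is therefore visible with probability $v\lesssim\varepsilon\alpha+\varepsilon^2\lesssim\varepsilon A$. Also $v\le1/8$.

Let $\mathcal V$ be the ordered list of triples $(e_j,W_j,S_j)$ over visible windows. It is a function of $S_1$ and the following two pieces of data. We bound their Fisher information for $\log t$.

The first piece records, for every $j$, the pair $(e_j,W_j)$ if the window is visible and a blank otherwise. The score of a full pair is $(|e|-wt)/(1-t)$. Visible outcomes contribute

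$$\mathbb E[\text{score}^2;\text{visible}]\lesssim\varepsilon\alpha+\varepsilon^2\lesssim\varepsilon A .$$

The blank contributes $(\mathbb E[\text{score};\text{visible}])^2/(1-v)$, which is no larger by Cauchy–Schwarz. The total over all windows is $O(\lambda A)$.

The second piece records, for each visible window, the parity of the number of hidden windows since the previous visible window or the start. Given the first piece, blanks are independently hidden with odds $o=wt(1-\alpha)/(1-t)\le1/7$. The parities are thus conditionally independent. For a stretch of $\ell\ge1$ blanks, the parity, coded as $\pm1$, has mean $e^{-x}$ with $x=2\ell\operatorname{artanh}o$. Since $|dx/d\log t|\lesssim x$, its information is

$$\frac{(dx/d\log t)^2}{e^{2x}-1}\lesssim1 .$$

Empty stretches contribute nothing. The expected number of parities is $mv\lesssim\lambda A$.

The chain rule for Fisher information and the path bound now give

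$$\operatorname{TV}\big(\operatorname{Law}_p(\mathcal V),\operatorname{Law}_{p'}(\mathcal V)\big)\lesssim u\sqrt{\lambda A}.\tag{8}$$

**Step 4: bound the surplus of hidden windows.** Let $H_\pm$ count hidden windows with $S_j=\pm1$, and put $H=H_++H_-$. Primes refer to the world $p'$. Couple $(\mathcal V,H_+,H_-)$ with its primed version so that $\mathbb P(\mathcal V\ne\mathcal V')$ equals the distance in (8). Use the same independent $B^\circ$ in both worlds.

The signs of successive windows with odd $|e_j|$ alternate, so their sum lies in $\{-1,0,1\}$. On $\{\mathcal V=\mathcal V'\}$, the differences $H_+-H_-$ and $H'_+-H'_-$ are therefore within $2$ of each other. On this event,

$$|H_+-H'_+|+|H_--H'_-|\le d:=|H-H'|+2 .$$

The count $H$ is binomial with mean $mwt(1-t)^{w-1}(1-\alpha)$. The two means differ by at most $u\lambda$, and both variances are at most $2\lambda$. Whatever the coupling,

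$$\mathbb Ed\lesssim u\lambda+\sqrt\lambda .\tag{9}$$

**Step 5: hide the surplus.** Condition on the coupled variables. Assume $\mathcal V=\mathcal V'$ and that $\mathcal E$ holds in both worlds. Within each world, the hidden windows are independent. Their densities $q^\pm$ depend on their signs but not on $t$, and satisfy $q^\pm\le4q\,\mathbf 1\{\varepsilon q\le f\}$. Since $f_{B^\circ}\ge f/2$,

$$\int\frac{(q^\pm)^2}{f_{B^\circ}}\le32\int_{\{\varepsilon q\le f\}}\frac{q^2}{f}\le\chi:=\frac{32A}{\varepsilon}.$$

Match the visible windows across the two bags, and match $\min\{H_\pm,H'_\pm\}$ hidden windows of each sign. Each bag has the same number $L\ge m/2$ of remaining windows. All but at most $d$ of these have density $f_{B^\circ}$.

Suppose one remainder has $d_0\ge1$ exceptional windows. Form $d_0$ disjoint groups of size $\ell=\lfloor L/d_0\rfloor\ge L/(2d_0)$. Place one exceptional window at a uniform position in each group. This arrangement does not change the law of the multiset.

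A group's likelihood ratio against $f_{B^\circ}^{\otimes\ell}$ is an average of $\ell$ independent mean-one terms. Its $\chi^2$ divergence is therefore at most $\chi/\ell$. The total Kullback–Leibler divergence is at most $2d_0^2\chi/L$. By Pinsker's inequality, each remainder is within $d\sqrt{\chi/L}$ of a bag of $L$ independent draws from $f_{B^\circ}$.

By (9), the expected cost of this step is

$$O\big((u\lambda+\sqrt\lambda)\sqrt{A/\lambda}\big)=O\big(u\sqrt{\lambda A}+\sqrt A\big).$$

Adding (7), (8) and the failure probabilities of $\mathcal E$ proves the proposition. $\square$

### A.4 Proof of Theorem 2: lower bound

**Idea.** We first move the shift across a fixed boundary. We then move the boundary across a fixed shift.

Suppose two worlds have opposite best actions, risk gaps at least $\Delta$, and evidence laws within total variation $1/2$. The two error probabilities of any selector sum to at least $1/2$, so $\mathcal R\ge\Delta/4$.

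**Step 1: vary the shift.** Take $p=1/T$, so that $\delta_c\asymp\sqrt{T/n}$. Let $\delta_\pm=\delta_c\pm c/\sqrt n$, with $c\le1/2$ small enough that $\delta_-\ge\delta_c/2$. By (1), both risk gaps are $\gtrsim\delta_c/\sqrt n\asymp\sqrt T/n$. Even if all labels are revealed, the Kullback–Leibler divergence is only $2c^2$. Pinsker's inequality gives $\mathcal R\gtrsim\sqrt T/n$.

**Step 2: vary the run length.** Choose small positive constants $a_0<1/24$, $c_1$ and $\tau$, in that order, and then a large $T_0$. Suppose $T_0\le T\le\tau n$. Set $u=c_1\eta$, $p=1/T$ and $p'=(1+u)p$. Since $\eta\ge\sqrt{T/n}$, formula (3) gives, for small $\tau$,

$$r(p)-r(p')=c_2\mu^2\frac{u}{1+u}\frac Tn+O\big((T/n)^2\big)\gtrsim\frac Tn\,\eta .$$

Choose $\delta$ with $G(\delta)=\frac12[r(p)+r(p')]$. The worlds $(\delta,p)$ and $(\delta,p')$ have opposite best actions, with gaps $\gtrsim T\eta/n$. It remains to bound the distance between their evidence laws.

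If $A\ge a_0$, reveal all flips. The Kullback–Leibler divergence is at most

$$\frac{n(up)^2}{p(1-p)}\le\frac{2u^2n}{T}\le\frac{2c_1^2}{a_0}.$$

If $A<a_0$, Lemma 1(a) gives $w<w_0$, so $\varepsilon$ is as small as we wish for large $T_0$. Proposition 1 bounds the distance by $O(c_1+\sqrt{a_0}+\sqrt\varepsilon+\sqrt\tau)$. In both cases our choice of constants makes the distance at most $1/2$. Hence $\mathcal R\gtrsim T\eta/n$.

**Step 3: cover the endpoints.** If $T$ is bounded, Step 1 suffices. This covers $T<T_0$, and also $\tau n<T_0$. Otherwise $T>\tau n\ge T_0$. Then inclusion of the families and Step 2 give $\mathcal R(n,T,w)\ge\mathcal R(n,\tau n,w)\gtrsim1$. $\square$

### A.5 Proof of Theorem 2: upper bound

**Idea.** We estimate $\delta$ at a Fourier frequency where the labels cancel, as in carrier-phase estimation (Viterbi and Viterbi, 1983). We estimate $p$ from the average of $\psi$ over the windows. The selector compares the two estimated risks.

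**Step 1: estimate the shift without order.** Since $e^{\mathrm i\pi Y_j}=-1$,

$$D_n:=-\frac1n\sum_je^{\mathrm i\pi X_j/\mu}=e^{\mathrm i\pi\delta/\mu}\,\bar z,\qquad \bar z=\frac1n\sum_je^{\mathrm i\pi\nu_j/\mu}.$$

Let $\hat\delta$ be the point of $(\mu/\pi)\operatorname{Arg}D_n+2\mu\mathbb Z$ nearest to $\bar X_n$. Put $\xi=(\mu/\pi)\operatorname{Arg}\bar z$.

The variable $\bar z$ is an average of bounded i.i.d. terms with positive real mean $z_0=e^{-\pi^2/(2\mu^2)}$. Moreover $|\operatorname{Arg}\bar z|\le\pi|\bar z-z_0|/z_0$. Hence $\mathbb E\xi^4\lesssim n^{-2}$. On the event $\mathcal G=\{|E_n|+|\xi|<\mu\}$, we have $\hat\delta=\delta+\xi$. The fourth-moment bounds for $\xi$ and $E_n$ give $\mathbb P(\mathcal G^c)\lesssim(T/n)^2$.

Steps 2–4 construct $\hat p\in[1/T,1/2]$ such that, uniformly on $\Theta_T$,

$$\mathbb E\big[\,|1/\hat p-1/p|\,;\mathcal G\big]\lesssim\sqrt T+T\eta.\tag{10}$$

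If $w=1$ or $T$ is bounded, $\hat p=1/2$ suffices. Assume therefore that $w\ge2$ and $T$ is large.

If $w>w_0$, cut every window into pieces of length $w_0$ and discard the remainders. At least half of the observations survive, and $A(w_0,T)\ge1/24\ge A(w,T)/24$. It is thus enough to treat $2\le w\le w_0$ with $m\ge n/(2w)$ disjoint windows. Their pairs $(e_j,W_j)$ are still i.i.d.

**Step 2: show that the mean of $\psi$ determines a small $p$.** Let $\mathcal I=[1/T,3T^{-1/2}]$. On $\mathcal I$, the product $wp$ is uniformly as small as we wish. Write

$$F(p)=\mathbb E_p\psi(W)=(1-p)^w\!\int\psi f+N(p),\qquad N(p)=\sum_{j=1}^wb_j\,p^j(1-p)^{w-j}.$$

The $j$th term collects the windows with $j$ flips, so $b_j\ge0$ and $b_1=wA$. Every nonzero term has logarithmic derivative at least $(1-wp)/p$. Therefore

$$N(p)\ge(1-wp)\,pwA\gtrsim\varepsilon A,\qquad N'(p)\ge(1-wp)\frac{N(p)}p\ge(1-wp)^2wA .$$

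By Lemma 1(b), $F'\ge N'-wA/(1+c_0)\gtrsim N'$ on $\mathcal I$. Also, $N(p)/\sqrt p$ is increasing there. For $p,p'\in\mathcal I$, it follows that

$$|F(p')-F(p)|\gtrsim N(p)\,\big|\sqrt{p'/p}-1\big| .$$

Since $|1/p'-1/p|\le T\min\{1,2|\sqrt{p'/p}-1|\}$, we obtain

$$|1/p'-1/p|\lesssim T\min\Big\{1,\frac{|F(p')-F(p)|}{N(p)}\Big\}.\tag{11}$$

**Step 3: estimate a small $p$.** Put $\bar\psi(x)=m^{-1}\sum_j\psi(X^{(j)}-x\mathbf 1)$. Define $\check p\in\mathcal I$ by letting $F(\check p)$ be the projection of $\bar\psi(\hat\delta)$ onto the interval $F(\mathcal I)$.

Suppose $p\in\mathcal I$. Because $\psi$ is even, $\bar\psi(\delta)$ is an i.i.d. average with mean $F(p)$. Since $\psi\le1$ and $\psi f\le\varepsilon q$,

$$\mathbb E\psi(W)^2\le\varepsilon A+N(p)\lesssim N(p).$$

Thus

$$\frac{\mathbb E|\bar\psi(\delta)-F(p)|}{N(p)}\lesssim(m\varepsilon A)^{-1/2}\lesssim\sqrt{\frac{T}{nA}}.$$

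By (4), $|\log\bar\psi(\delta+\xi)-\log\bar\psi(\delta)|\le2\mu w|\xi|$. Also $F(p)/N(p)\le1+\varepsilon/N(p)\lesssim1/A$. Considering $w|\xi|\le1$ and $w|\xi|>1$ separately gives

$$\min\Big\{1,\frac{|\bar\psi(\delta+\xi)-F(p)|}{N(p)}\Big\}\lesssim\frac{|\bar\psi(\delta)-F(p)|}{N(p)}+\frac{w|\xi|}{A}.$$

Lemma 1(a) and $w\le w_0$ imply $w^2\lesssim\min\{T,e^{\mu^2w/2}\}\lesssim TA$. So the last term also has expectation $O(\sqrt{T/(nA)})$. By (11),

$$\mathbb E\big[\,|1/\check p-1/p|\,;\mathcal G\big]\lesssim T\eta\qquad(p\in\mathcal I).$$

**Step 4: screen out a large $p$.** The windows contain at least $n/6$ disjoint adjacent pairs. Their squared differences $(X_{i+1}-X_i)^2$ are i.i.d., with mean $2+4\mu^2p$ and bounded variance. They yield an unbiased estimate $\tilde p$ with variance $O(1/n)$. Set

$$\hat p=\begin{cases}T^{-1/2},&\tilde p>2T^{-1/2},\\ \check p,&\text{otherwise.}\end{cases}$$

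The event $|\tilde p-p|>T^{-1/2}$ has probability $O(T/n)$. It contributes $O(T^2/n)=O(T\eta)$ to (10). Outside this event, the first branch implies $p>T^{-1/2}$, so its error is at most $\sqrt T$. The second branch implies $p\in\mathcal I$, so Step 3 applies. This proves (10).

**Step 5: select.** Choose RECENTER exactly when $G(\hat\delta)>r(\hat p)$. All the statistics used are functions of the bag. Let $\Delta=|G(\delta)-r(p)|$. A wrong choice implies

$$\Delta\le|G(\hat\delta)-G(\delta)|+|r(\hat p)-r(p)| .$$

By (1), $|G'|\lesssim\sqrt G$ and $G''$ is bounded. By (3), $G(\delta)\lesssim\Delta+T/n$. A wrong choice on $\mathcal G$ therefore implies

$$\Delta\lesssim|\xi|\sqrt\Delta+|\xi|\sqrt{T/n}+\xi^2+\frac{|1/\hat p-1/p|}{n}+\Big(\frac Tn\Big)^2 .$$

The arithmetic–geometric mean inequality absorbs the first term into the left side, at the cost of another multiple of $\xi^2$. Take expectations, use (10), and bound the regret by $1$ on $\mathcal G^c$. The regret is

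$$O\Big(\frac{\sqrt T}n+\frac Tn\,\eta+\Big(\frac Tn\Big)^2\Big).$$

Since $T/n\le\eta$, this is the claimed bound. $\square$

### A.6 Proofs of Corollary 1 and Theorem 3

**Idea.** By Theorem 2, only the Gaussian integral $A$ remains to be evaluated. Its exponent is set by flips near the middle of a window.

**Step 1: bound the visibility above.** For $s\in[0,1]$, use $\min\{1,x\}\le x^s$ and convexity of $x^{1+s}$ to obtain

$$A\le\varepsilon^s\int(q/f)^{1+s}f\le\varepsilon^s\max_k\int\Lambda_k^s\,q_k .$$

By (4), $\Lambda_k\le e^{\mu|y^k\cdot x|}$. Under $\mathcal N(\mu y^k,I)$, the variable $y^k\cdot x$ has law $\mathcal N(\mu w,w)$. Hence

$$A\le2w\,T^{-s}\exp\big(\mu^2w(s+s^2/2)\big).\tag{12}$$

**Step 2: read off Corollary 1.** The first row is Theorem 2 with $\eta=1$. For fixed $w\ge2$, Lemma 1(a) and (12) with $s=1$ give $A\asymp1/T$. For $w=n$, Lemma 1(a) gives $A\asymp1$, because $T\le n$.

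For the third row, consider the indices $k$ with $\min\{k,w-k\}\ge w/(2(1+a))$. For large $w$, they form a positive fraction of all indices. By (5), each has $\Lambda_k\ge T/2$ with probability at least $1/4$ under $q_k$. Hence $A\asymp1$. If $w$ is bounded in this row, then so is $T$, and Lemma 1(a) applies.

**Step 3: find the exponent of $A$.** Choose

$$s=\begin{cases}1,&\gamma\le1/2,\\ (1-\gamma)/\gamma,&1/2\le\gamma\le1,\\ 0,&\gamma\ge1.\end{cases}$$

Then (12) gives $A\le T^{-s+\gamma(s+s^2/2)+o(1)}=T^{-\kappa(\gamma)+o(1)}$.

For the reverse bound, take $k=\lfloor w/2\rfloor$ and the sums $U,V$ from Lemma 1. Gaussian tail bounds give

$$\mathbb P\big(U,V\ge(1+s)\mu w/2\big)=\exp\big(-s^2\mu^2w/2+O(\log w)\big)=T^{-\gamma s^2/2+o(1)}.$$

On this event, (5) gives $\Lambda_k\ge T^{\gamma(1+s)+o(1)}$. The index $k$ has weight $1/w=T^{o(1)}$ in $q$. Therefore

$$A\ge T^{-\gamma s^2/2+\min\{0,\,\gamma(1+s)-1\}+o(1)}=T^{-\kappa(\gamma)+o(1)}.$$

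Substitution in Theorem 2 gives the stated regret exponent.

**Step 4: compare with the ordered stream.** By Corollary 1, the ordered exponent is $\max\{\beta/2,(3\beta-1)/2\}$, which is smaller than $\beta$. The window exponent equals it exactly when

$$\kappa(\gamma)\le\max\{0,\ 1/\beta-2\}.$$

The function $\kappa$ decreases continuously and strictly from $1$ to $0$ on $[0,1]$, with $\kappa(1/2)=1/4$. Solving the inequality on each branch gives $\gamma\ge\gamma^*(\beta)$. $\square$
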